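# "Easy to evaluate, hard to control": what a small environmental norm is worth

Claude

*Autonomous unpublished manuscript*

## Abstract

The environmental norm $C$ of a Markov Decision Process (MDP) is the largest one-step standard deviation of its optimal value function. It was proposed as a measure of how hard the MDP is to learn. We ask what it guarantees by itself, and find different answers for values and for policies. Let $H$ be the effective horizon and $m$ the number of samples per state-action pair, divided by a logarithmic factor. For $C\le\sqrt H$ and sufficiently many states, the minimax errors are, up to universal constants,

$$\min\Big\{H,\frac{CH}{\sqrt m}\Big\}\ \text{ for the optimal value},\qquad \min\Big\{H,\frac{CH}{\sqrt m}\Big(1+\frac Hm\Big)\Big\}\ \text{ for a policy}.$$

The sample complexity of an $\varepsilon$-optimal policy therefore contains a term $(CH^2/\varepsilon)^{2/3}$, and can exceed that of value estimation by a factor $H^{2/3}$. One algorithm attains both rates without knowing $C$. Without discounting the separation is unbounded: the environmental norm controls the cost of estimating the optimal gain, but not the cost of achieving it.

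## 1 Introduction

If all we know about an MDP is that its environmental norm is small, how many samples does it take to solve it? Maillard, Mann and Mannor (2014) introduced this norm and the class $\mathfrak M_C$ of MDPs in which it is at most $C$. They found it to be small on standard benchmarks. It has since appeared in the leading term of many bounds. These bounds also carry terms that do not vanish with $C$, and those terms dominate on the very MDPs that the norm calls easy.

There is a reason for caution. The norm describes the optimal policy, whereas the learner runs the policy it has learned. With $H=1/(1-\gamma)$, acting greedily on an approximate value function can multiply the error by $H$ (Singh and Yee, 1994). Over the class of all MDPs this amplification can be avoided, and policies are no harder to learn than values. We show that on $\mathfrak M_C$ no algorithm avoids it, and we determine its size.

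**Previous work** With $n$ samples per pair from a generative model, the worst-case error is of order $\sqrt{H^3/n}$ up to logarithms, for both values and policies (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020). Zurek and Chen (2026) obtain the sharp bound $37\sqrt{H^3\log(16SA/\delta)/n}$. These bounds are vacuous when $n\le H$.

Variance-dependent guarantees (Zanette et al., 2019; Khamaru et al., 2021; Jin et al., 2024) involve an additional sample cost polynomial in $H$, however small the variance. Variance-dependent regret bounds (Talebi and Maillard, 2018; Zanette and Brunskill, 2019; Zamir et al., 2026) likewise have extra terms in the diameter, horizon or span.

The closest work is that of Pananjady and Wainwright (2019), who evaluate a *fixed* policy with a median-of-means Bellman operator and obtain a bound that depends on the variance alone. We use their operator, and our upper bound for values is their argument. We also adapt the residual bracketing technique of Zurek and Chen (2026). To our knowledge, neither the minimax policy loss on $\mathfrak M_C$ nor its separation from the value error was known.

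**Contributions** Our main result is a pair of matching bounds on the policy loss over $\mathfrak M_C$ (Theorems 1 and 2). The upper bound involves no span, support size or minimal transition probability, and it holds from logarithmic sample sizes on. The lower bound survives if the policy may use memory. For $C\le1$, it also survives if the standard deviation is replaced by any stronger $L_q$ or Orlicz norm. The gap does close, up to logarithms, when *all* policies have a small norm.

**Outline** Section 2 gives a concentration inequality in the distribution-norm for the estimated value function. Section 3.1 derives the upper bounds, and Section 3.2 constructs the hard MDPs. Proofs not given in the text are in the supplementary material.

## 2 The distribution-norm without its dual

For a distribution $\nu$ and a function $f$, write $\nu f$ for the mean of $f$. The distribution-norm of $f$ is

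$$\|f\|_\nu=\sqrt{\nu\big[(f-\nu f)^2\big]}.$$

We consider MDPs with $S$ states, at most $A$ actions per state, known rewards $r\in[0,1]$, and a known discount $\gamma\in(0,1)$. The learner receives $n$ independent samples from each unknown transition law $p_{sa}$.

Maillard et al. bound $(\widehat p-p)f$ by $\|f\|_p$ times the dual norm of $\widehat p-p$. The squared dual norm has mean $(K-1)/n$, where $K$ is the size of the support, because it accounts for all functions $f$. We will need only two functions: the optimal value and its estimate.

Fix $\delta\in(0,1)$, let $L=\log(4SA/\delta)$, and assume $n\ge4L$. Let $k$ be the smallest odd integer with $k\ge2L$, and set

$$b=\lfloor n/k\rfloor,\qquad \kappa=3/\sqrt b .$$

Since $k\le4L$, we have $\kappa^2\le72L/n$. Split the samples of each pair into $k$ disjoint blocks of size $b$, discarding any remainder. Let $\widehat\mu_{sa}(f)$ be the median of the $k$ block averages of $f$. The following facts are standard.

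**Lemma 1** *The map $\widehat\mu_{sa}$ is monotone and commutes with adding constants, so it is $1$-Lipschitz for $\|\cdot\|_\infty$. For fixed $f$, each of the two events $\pm(\widehat\mu_{sa}(f)-p_{sa}f)>\kappa\|f\|_{p_{sa}}$ has probability at most $e^{-k/2}$.*

It follows that

$$(\widehat TQ)(s,a)=r(s,a)+\gamma\,\widehat\mu_{sa}\big(\max_{a'}Q(\cdot,a')\big)$$

is a $\gamma$-contraction. Its fixed point $\widehat Q$ has entries in $[0,H]$ and is the limit of value iteration. The algorithm returns $\widehat V=\max_a\widehat Q(\cdot,a)$ and a deterministic policy $\widehat\pi$ that is greedy for $\widehat Q$.

### 2.1 A concentration inequality for the estimated value

Although $\widehat V$ depends on the samples, it obeys the same inequality as a fixed function. The proof carries the absorbing construction of Agarwal et al. (2020) and the bracketing idea of Zurek and Chen (2026) over to our nonlinear estimator.

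**Lemma 2** *For each $(s,a)$, each of the two events $\pm(\widehat\mu_{sa}(\widehat V)-p_{sa}\widehat V)>\kappa\|\widehat V\|_{p_{sa}}$ has probability at most $e^{-k/2}$.*

**Proof** Condition on the samples of all other pairs. For $u\in[0,H]$, consider the contraction that sets coordinate $(s,a)$ to $u$ and applies $\widehat T$ elsewhere. Let $Q_u$ be its fixed point and $V_u=\max_{a'}Q_u(\cdot,a')$. These do not depend on the samples of $(s,a)$. Since $\|Q_u-Q_{u'}\|_\infty\le\max\{|u-u'|,\gamma\|Q_u-Q_{u'}\|_\infty\}$,

$$\|Q_u-Q_{u'}\|_\infty\le|u-u'|. \tag{1}$$

By uniqueness of fixed points, $Q_{\widehat u}=\widehat Q$ for $\widehat u=\widehat Q(s,a)$. Define

$$g(u)=u-r(s,a)-\gamma\widehat\mu_{sa}(V_u),\qquad F(u)=u-r(s,a)-\gamma p_{sa}V_u-\gamma\kappa\|V_u\|_{p_{sa}} .$$

By (1), $g$ is strictly increasing, and $g(\widehat u)=0$. The function $F$ is continuous and, under our conditioning, deterministic.

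The event with sign $+$ says that $\widehat u$ belongs to $E=\{u:F(u)>0\}$. We may assume $E$ is nonempty. Let $u_0=\inf E$, so that $F(u_0)\ge0$. Suppose $\widehat u\in E$. If $\widehat u>u_0$, then $g(u_0)<0\le F(u_0)$. If $\widehat u=u_0$, then $g(u_0)=0<F(u_0)$. In both cases $g(u_0)<F(u_0)$, that is,

$$\widehat\mu_{sa}(V_{u_0})-p_{sa}V_{u_0}>\kappa\|V_{u_0}\|_{p_{sa}} .$$

Since $V_{u_0}$ is deterministic, Lemma 1 applies. For the other event, replace $\kappa$ by $-\kappa$ in $F$ and argue symmetrically at $\sup\{u:F(u)<0\}$. $\square$

## 3 The hardness of MDPs with a small environmental norm

**Definition 1 (Maillard et al., 2014)** *For a policy $\pi$ in a discounted MDP $M$, let $C_M^\pi=\max_{s,a}\|V^\pi\|_{p_{sa}}$. The environmental norm of $M$ is $C_M=C_M^{\pi^\star}$, and $\mathfrak M_C=\{M:C_M\le C\}$.*

We write $\mathrm{Loss}(\pi)=\|V^\star-V^\pi\|_\infty$, and use the standard identity

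$$V^\star(s)-V^\pi(s)=\mathbb E_s^\pi\sum_{t\ge0}\gamma^t\big(V^\star(s_t)-Q^\star(s_t,a_t)\big). \tag{2}$$

### 3.1 What a small norm guarantees

**Discounted MDPs** The following bounds hold in every MDP, and the algorithm does not use $C_M$.

**Theorem 1 (Main result, upper bound)** *With probability at least $1-\delta$,*

$$\|\widehat V-V^\star\|_\infty\le\kappa C_MH,\qquad \mathrm{Loss}(\widehat\pi)\le\kappa C_MH\Big(10+\frac92\kappa^2H\Big).$$

The difficulty is that Lemma 2 involves the norm of $\widehat V$, which may be far larger than $C_M$. The next lemma makes the estimation error pay for its own fluctuations. It is a potential-function form of the total-variance argument of Azar et al. (2013), which has also been applied to value errors in regret analysis (Zhang et al., 2021).

**Lemma 3** *Let $P$ be a stochastic matrix and $\epsilon\ge0$. Let $\Delta\ge0$ and $U$ be functions with $\|U\|_\infty\le\eta$ and*

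$$\Delta\le PU-U+\epsilon+\kappa\sigma,\qquad\text{where }\sigma(s)=\|U\|_{P(s,\cdot)} .$$

*Then some function $\Phi$ with $\mathrm{span}(\Phi)\le4\eta$ satisfies $\Delta\le P\Phi-\Phi+3\epsilon+\frac92\kappa^2\eta$.*

**Proof of Theorem 1** By Lemmas 1 and 2, with probability at least $1-4SAe^{-k/2}\ge1-\delta$,

$$|\widehat\mu_{sa}(f)-p_{sa}f|\le\kappa\|f\|_{p_{sa}}\quad\text{for all }(s,a)\text{ and }f\in\{V^\star,\widehat V\}. \tag{3}$$

Let $\eta=\kappa C_MH$ and $U=\widehat V-V^\star$. By contraction and (3),

$$\|U\|_\infty\le\|\widehat Q-Q^\star\|_\infty\le H\|\widehat TQ^\star-Q^\star\|_\infty\le\eta .$$

Let $P$ be the transition matrix of $\widehat\pi$. For a state $s$, let $a=\widehat\pi(s)$ and $\Delta(s)=V^\star(s)-Q^\star(s,a)\ge0$. By (3) and the triangle inequality for the distribution-norm,

$$U(s)+\Delta(s)=\gamma\big(\widehat\mu_{sa}(\widehat V)-p_{sa}V^\star\big)\le\gamma PU(s)+\kappa\big(C_M+\sigma(s)\big).$$

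Now $\gamma PU\le PU+\eta/H$ and $\kappa C_M=\eta/H$. Hence Lemma 3 applies with $\epsilon=2\eta/H$. Its potential satisfies

$$\sum_{t\ge0}\gamma^tP^t(P\Phi-\Phi)=(1-\gamma)\sum_{t\ge0}\gamma^tP^{t+1}\Phi-\Phi\le4\eta .$$

By (2), $\mathrm{Loss}(\widehat\pi)\le4\eta+H\big(6\eta/H+\frac92\kappa^2\eta\big)$, which is the claim. $\square$

Maillard et al. also consider bounding $C_M^\pi$ for all policies. Under that stronger hypothesis the term $\kappa^2H$ disappears. We show this using the randomized tie-breaking of Li et al. (2020).

**Proposition 1** *Fix $\xi\in(0,1]$. Take instead an odd $k$ with $4\log(10SAH/(\xi\delta))\le k\le n$, and define $b$ and $\kappa$ accordingly. Draw $\zeta$ uniformly from $[0,\xi]$. Let $\widetilde\pi(s)$ be the first action, in a fixed order, with $\widehat V(s)-\widehat Q(s,a)\le\zeta$. Then, with probability at least $1-\delta$,*

$$\mathrm{Loss}(\widetilde\pi)\le\kappa H\big(C_M+C_M^{\widetilde\pi}\big)+\xi H .$$

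**Undiscounted MDPs** Suppose that a scalar $\rho^\star$ and a function $h$ satisfy $\rho^\star+h(s)=\max_a\{r(s,a)+p_{sa}h\}$. Such a pair exists in every weakly communicating MDP. The environmental norm is now $C_M=\max_{s,a}\|h\|_{p_{sa}}$. Let $B=\mathrm{span}(h)$, and let $\rho^\pi$ denote the gain of $\pi$.

**Proposition 2** *(i) Write $\widehat V_\gamma$ for the estimate of Section 2 at discount $\gamma$. Let $\widehat\rho=\limsup_{\gamma\uparrow1}(1-\gamma)\widehat V_\gamma(s_0)$ for any state $s_0$, and let $\widehat\pi$ be the greedy policy at horizon $H=2b$. With probability at least $1-\delta$,*

$$|\widehat\rho-\rho^\star|\le\kappa C_M,\qquad \rho^\star-\rho^{\widehat\pi}\le87\kappa C_M+22B/b .$$

*(ii) For integers $1\le B\le n$, there are two communicating MDPs with $C_M=0$ and span $B$ such that, on one of them, any given learner of stationary policies loses at least $B/(12n)$ in gain with probability at least $1/4$.*

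So when $C_M=0$, logarithmically many samples per pair give the optimal gain exactly. Yet for every $n$, there are such MDPs in which the learned policy loses a constant gain with constant probability.

### 3.2 Hard MDPs with a small norm

In this section the learner may know $C$ and may randomize. It outputs a value estimate or a stationary, possibly randomized, policy.

**Theorem 2 (Main result, lower bound)** *There is a universal $c>0$ with the following property. Let $H\ge2$, $A\ge2$, $S\ge(H+6)^2$, $\delta\le1/4$, $0<C\le\sqrt H$ and $m=n/\log(S/\delta)\ge1$. For every learner, each of the following holds with probability greater than $\delta$ on some $M\in\mathfrak M_C$:*

$$\|\widehat V-V^\star\|_\infty\ge c\min\Big\{H,\frac{CH}{\sqrt m}\Big\},\qquad \mathrm{Loss}(\widehat\pi)\ge c\min\Big\{H,\frac{CH}{\sqrt m}\Big(1+\frac Hm\Big)\Big\}.$$

The learner must choose between two loops whose values differ by $d\asymp CH/\sqrt m$. Each loop has a rare exit. The good loop exits straight back to the choice, while the bad loop exits through a corridor that costs $d$. Each exit leads to a state with the same optimal value as the loop's entrance, so the environmental norm does not register the corridor. An optimal policy pays for it at most once. A mistaken policy pays every $O(m+d)$ steps.

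**Proof** Replacing $C$ by $\min\{C,\sqrt m\}$ shrinks the class and changes neither bound. We therefore assume $C^2\le\min\{m,H\}$. Set

$$\lambda=\tfrac12\min\{1,C^{-2}\},\qquad v=\frac{C}{8\sqrt\lambda},\qquad q=\frac1{64m},\qquad \tau=\sqrt{\lambda q},$$

$$d=\gamma H\tau v=\frac{\gamma CH}{64\sqrt m},\qquad \ell=\lceil4d\rceil .$$

*The gadget.* Its states are $y,x_1,z_1,x_2,z_2,w_1,\dots,w_\ell$. Every reward is $1/2$ minus a cost. At $y$, action $j\in\{1,2\}$ costs $0$ and leads to $x_j$. All other states have one action. The corridor $w_1\to\dots\to w_\ell\to y$ is deterministic, and each $w_i$ costs $d/\sum_{t<\ell}\gamma^t$.

A hidden index $\theta\in\{1,2\}$ designates the good loop. For $j=\theta$, let $\tau_j=0$ and let the exit lead to $y$. For $j\ne\theta$, let $\tau_j=\tau$ and let the exit lead to $w_1$. The costs and transition probabilities in loop $j$ are:

| state | cost | to $z_j$ | to $x_j$ | exit |
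|---|---|---|---|---|
| $x_j$ | $-\gamma\lambda v$ | $\lambda+\tau_j$ | $1-\lambda-\tau_j-q$ | $q$ |
| $z_j$ | $(1-\gamma+\gamma\lambda)v$ | $1-\lambda+\tau_j$ | $\lambda-\tau_j-q$ | $q$ |

The rewards do not depend on $\theta$. We need two lemmas.

**Lemma 4** *The gadget is an MDP in $\mathfrak M_C$, and $\ell\le H$. We have $V^\star(x_\theta)=H/2$ and $V^\star(x_{3-\theta})=H/2-d$. If $C\le1$, then $V^\star$ varies by at most $C$ on the support of each $p_{sa}$.*

**Lemma 5** *If $\theta$ is uniform, any guess of $\theta$ from the gadget's samples is wrong with probability at least $\frac14e^{-16qn}$.*

*Testing.* Since $\ell+5\le\sqrt S-1$, there is room for $N\ge\sqrt S$ disjoint gadgets. Make any remaining states absorbing, and draw the hidden indices independently and uniformly. The joint law of indices and samples is a product over gadgets, so the best probability of guessing all indices is a product too. By Lemma 5, it is at most

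$$\Big(1-\tfrac14(\delta/S)^{1/4}\Big)^N\le\exp\Big(-\tfrac14(S\delta)^{1/4}\Big)\le e^{-2\delta}<1-\delta,$$

where we used $S\ge64$ and $\delta\le1/4$. So for every guessing rule there is an MDP on which some guess is wrong with probability greater than $\delta$.

*Values.* An estimate with error below $d/2$ determines all indices. Since $d\ge CH/(128\sqrt m)$, the first claim follows.

*Policies.* In each gadget, guess the action to which $\widehat\pi$ gives the larger probability at $y$. If the guess is wrong, each visit to that $y$ contributes an expected gap of at least $\gamma d/2\ge d/4$ to (2).

The visit times $0=T_0<T_1<\cdots$ satisfy $\mathbb ET_i\le iR$, where $R=1+1/q+\ell\le66m+4d$. By Jensen's and Bernoulli's inequalities,

$$\sum_{i\ge0}\mathbb E\gamma^{T_i}\ge\frac1{1-\gamma^R}\ge\max\Big\{1,\frac HR\Big\}. \tag{4}$$

Therefore

$$\mathrm{Loss}(\widehat\pi)\ge\frac14\max\Big\{d,\ \min\Big\{\frac{dH}{132m},\frac H8\Big\}\Big\},$$

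which gives the second claim. $\square$

**Corollary 1** *Let $H,S,\delta,C$ be as in Theorem 2 and $2\le A\le S$. Let $0<\varepsilon\le c'\min\{1,C\}H$, where $c'>0$ is a small universal constant. The number of samples per pair needed for accuracy $\varepsilon$ and confidence $1-\delta$ on $\mathfrak M_C$ is*

$$\Theta\Big(L\,\frac{C^2H^2}{\varepsilon^2}\Big)\ \text{ for the value},\qquad \Theta\Big(L\Big[\frac{C^2H^2}{\varepsilon^2}+\Big(\frac{CH^2}{\varepsilon}\Big)^{2/3}\Big]\Big)\ \text{ for a policy}.$$

**Proof** Here $\log(S/\delta)\le L\le2\log(S/\delta)$. For small $c'$, Theorem 2 excludes $n=\lceil\log(S/\delta)\rceil$, and hence every smaller $n$. It remains to solve the bounds of Theorems 1 and 2 for $n$. $\square$

The new term dominates when $\varepsilon>C\sqrt H$. For example, with $C=1/H$ and $\varepsilon=c'$, values take $\Theta(L)$ samples per pair and policies take $\Theta(LH^{2/3})$. The worst-case bound asks for order $LH^3$.

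The restriction $C\le\sqrt H$ loses nothing. At $C=\sqrt H$, Theorem 2 already matches the worst-case bound quoted in the introduction, so larger values of $C$ give the same rates.

**Important note** Maillard et al. ask what other $L_q$ or Orlicz distribution-norms could bring. For $C\le1$, Lemma 4 shows that our hard MDPs have centered next-state values bounded by $C$ almost surely. Hence no such norm removes the gap. In this range, the minimax rates are the same for all $L_q$ norms with $2\le q\le\infty$.

One might hope that a policy with memory would notice the corridor and correct itself. This saves at most logarithmic factors.

**Proposition 3** *Let $H,S,A,C$ be as in Theorem 2 and $n\ge1$. Every learner that outputs a history-dependent policy has, on some $M\in\mathfrak M_C$, expected loss at least a universal constant times $\min\{H,\frac{CH}{\sqrt n}(1+\frac Hn)\}$.*

## 4 Discussion and conclusion

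The environmental norm does bound the hardness of a discounted MDP by itself, and good policies can be learned from far fewer than $H$ samples per pair. When $m\ge H$, policies and values have the same minimax error. Below that threshold, a mistake too small to detect can be repeated about $H/m$ times. A small norm for the optimal policy and a small norm for all policies are therefore different statistical hypotheses.

Our bounds match under uniform sampling, with $S\ge(H+6)^2$ and $A\le S$. For larger $A$ they match up to logarithms. We have not determined the exact rate for smaller state spaces or under adaptive sampling, and we have not optimized constants.

# Supplementary material

## A Proofs regarding the distribution-norm

### A.1 Proof of Lemma 1

Averages and medians are monotone and commute with adding constants. By Cantelli's inequality, a block average exceeds $p_{sa}f+3\|f\|_{p_{sa}}/\sqrt b$ with probability at most $1/10$. (The probability is $0$ if the norm vanishes.) The median exceeds this level only if the number $X$ of such blocks is at least $k/2$, and

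$$\mathbb P(X\ge k/2)\le9^{-k/2}\,\mathbb E\,9^X\le(1.8/3)^k\le e^{-k/2}.$$

The lower tail is symmetric. $\square$

### A.2 Proof of Lemma 3

If $\eta=0$, take $\Phi=0$. Otherwise let $\Phi=(U+2\eta)^2/(2\eta)$, which takes values in $[\eta/2,9\eta/2]$. Let $\psi=(U+2\eta)/\eta$, which takes values in $[1,3]$. Expanding the square,

$$\begin{aligned}
(P\Phi-\Phi)(s)&=\psi(s)(PU-U)(s)+\frac1{2\eta}\sum_{s'}P(s,s')\big(U(s')-U(s)\big)^2\\
&\ge\psi(s)\big(\Delta(s)-\epsilon-\kappa\sigma(s)\big)+\frac{\sigma(s)^2}{2\eta}\\
&\ge\Delta(s)-3\epsilon-3\kappa\sigma(s)+\frac{\sigma(s)^2}{2\eta}\\
&\ge\Delta(s)-3\epsilon-\tfrac92\kappa^2\eta .
\end{aligned}$$

The third line uses $\Delta\ge0$, and the last minimizes over $\sigma(s)$. $\square$

## B Discounted MDPs

### B.1 Proof of Proposition 1

Let $\omega=\xi\delta/(8SA)$ and $G=\omega\mathbb Z\cap[0,H]$, so that $|G|+1\le3H/\omega$. For each pair $(s,a)$ and each $u\in G$, let $\pi_{sa,u}$ be the policy obtained by applying the selection rule to the function $Q_u$ of Lemma 2. It is independent of the samples of $(s,a)$.

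By Lemma 1, the inequality in (3) holds at every $(s,a)$ for $V^\star$ and for all $V^{\pi_{sa,u}}$, except with probability

$$2SA(|G|+1)e^{-k/2}\le\delta/2 .$$

Except with probability $4\omega SA/\xi=\delta/2$, the threshold $\zeta$ is more than $2\omega$ away from every gap $\widehat V(s')-\widehat Q(s',a')$.

Work on both good events. For each $(s,a)$, choose $u\in G$ within $\omega$ of $\widehat Q(s,a)$. By (1), the gaps of $Q_u$ and $\widehat Q$ differ by at most $2\omega$, so $\pi_{sa,u}=\widetilde\pi$. Thus the inequality in (3) holds for $V^{\widetilde\pi}$ at every pair.

Let $Z=\max_s(\widehat V-V^{\widetilde\pi})(s)$. For $a=\widetilde\pi(s)$,

$$(\widehat V-V^{\widetilde\pi})(s)\le\xi+\gamma\big(\widehat\mu_{sa}(\widehat V)-p_{sa}V^{\widetilde\pi}\big)\le\xi+\gamma Z+\kappa C_M^{\widetilde\pi}.$$

Hence $Z\le H(\xi+\kappa C_M^{\widetilde\pi})$. Adding $\|\widehat V-V^\star\|_\infty\le\kappa C_MH$, which follows as in Theorem 1, completes the proof. $\square$

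### B.2 Proof of Lemma 4

*Transitions.* Since $\lambda\ge1/(2m)$, we have $q\le\lambda/32$ and $\tau\le\lambda/4$. All probabilities in the columns "to $z_j$" and "to $x_j$" are therefore at least $\lambda/2$, and each row sums to one.

*Rewards.* Since $1-\gamma=1/H\le2\lambda$, the loop costs have absolute value at most $3\lambda v=3C\sqrt\lambda/8<1/2$. Since $d\le H/64$, we have $\ell\le H$, and $\gamma^t\ge1-t/H\ge1/2$ for integers $t<\ell$. So the corridor costs are at most $2d/\ell\le1/2$. All rewards thus lie in $[0,1]$.

*Values.* Let $j=3-\theta$, and define

$$D(y)=D(x_\theta)=0,\qquad D(z_\theta)=v,\qquad D(x_j)=d,\qquad D(z_j)=d+v .$$

Let $D(w_i)$ be the discounted cost of the corridor from $w_i$ on, so that $D(w_1)=d$. We check that $D$ solves the Bellman equation for costs. This is immediate in the corridor, and at $y$ it reads $0=\min\{0,\gamma d\}$. In the good loop it reads

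$$0=-\gamma\lambda v+\gamma\lambda v,\qquad v=(1-\gamma+\gamma\lambda)v+\gamma(1-\lambda)v .$$

In the bad loop, both left sides increase by $d$, and both right sides increase by $\gamma d+\gamma\tau v=d$. Hence $V^\star=H/2-D$.

*Norm.* Only the loop states have random successors. From each of them, $V^\star$ takes two values at distance $v$, one of which has probability at most $\lambda+\tau\le2\lambda$. So $C_M\le v\sqrt{2\lambda}\le C$. If $C\le1$, then $v=\sqrt2\,C/8\le C$. $\square$

### B.3 Proof of Lemma 5

Only the $4n$ samples from the loop states depend on $\theta$. Let $p,p'$ be the two possible laws of one such sample. They differ in the destination of the exit, and by $\tau$ on two atoms of mass at least $\lambda/2$. Thus

$$\sum\big(\sqrt p-\sqrt{p'}\big)^2\le2q+\tau^2/\lambda=3q,\qquad\text{so}\qquad \sum\sqrt{pp'}\ge1-\tfrac32q\ge e^{-2q}.$$

The laws $\mathbb P_1,\mathbb P_2$ of all the samples therefore satisfy $\sum\sqrt{\mathbb P_1\mathbb P_2}\ge e^{-8qn}$. By Cauchy–Schwarz, the Bayes error is

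$$\tfrac12\sum\min\{\mathbb P_1,\mathbb P_2\}\ge\tfrac14\Big(\sum\sqrt{\mathbb P_1\mathbb P_2}\Big)^2\ge\tfrac14e^{-16qn}.\qquad\square$$

### B.4 Proof of Proposition 3

Use the construction of Theorem 2 with $m$ replaced by $n$. Lemma 5 then gives an error probability of at least $\frac14e^{-1/4}\ge1/6$.

Arrange the $N\ge H$ gadgets in a ring: the good exit and the corridor of gadget $i$ now lead to the choice state $y_{i+1}$ of the next gadget. All choice states have $D=0$, so Lemma 4 is unchanged. Draw the hidden indices independently and uniformly, and start at $y_0$.

The exit probability is $q$ in every loop state. We may therefore draw in advance the geometric time $G_i$ spent in a loop during the first pass through gadget $i$, independently of the indices and samples. We also draw in advance the random seeds for the remaining transitions, the learner and the policy. For $i<N$, the first visit to $y_i$ occurs no later than

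$$\overline T_i=\sum_{j<i}(1+G_j+\ell),\qquad \mathbb E\overline T_i=iR .$$

Condition on all this randomness and on the indices and samples of the other gadgets. The action taken at the first visit to $y_i$ is then a function of the samples of gadget $i$ alone. It is wrong with conditional probability at least $1/6$. By (2) and Jensen's inequality, the expected loss is at least

$$\frac{\gamma d}6\sum_{i<N}\gamma^{iR}\ge\frac{\gamma d}6\cdot\frac{1-e^{-1}}{1-\gamma^R}.$$

We conclude with (4), as in Theorem 2. $\square$

## C Undiscounted MDPs

### C.1 Proof of Proposition 2

*(i)* Shift $h$ so that $\|h\|_\infty=B/2$. With probability at least $1-\delta$, the inequality in (3) holds for $h$ and for the estimate $\widehat V$ at horizon $2b$.

For any $\gamma$, let $W=H\rho^\star+h$ and $\eta=\kappa C_MH+B/2$. Then $|\gamma\widehat\mu_{sa}(h)-p_{sa}h|\le\eta/H$. Since $\gamma H=H-1$, the optimality equation gives

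$$\Big|\max_a\{r(s,a)+\gamma\widehat\mu_{sa}(W)\}-W(s)\Big|\le\eta/H .$$

By contraction, $\|\widehat V_\gamma-W\|_\infty\le\eta$. Dividing by $H$ and letting $\gamma\uparrow1$ proves the first bound.

Now take $H=2b$. Let $P$ and $r^{\widehat\pi}$ be the transition matrix and rewards of $\widehat\pi$. Set $U=\widehat V-W$ and $\Delta=\rho^\star+h-r^{\widehat\pi}-Ph\ge0$. The inequality $\widehat V\le r^{\widehat\pi}+\gamma P\widehat V+\kappa(C_M+\sigma)$ rearranges to

$$\Delta\le PU-U-\frac{PU+Ph}H+\kappa(C_M+\sigma)\le PU-U+\frac{2\eta}H+\kappa\sigma .$$

Apply Lemma 3 and take long-run averages along the chain. The terms $P\Phi-\Phi$ and $h-Ph$ telescope, which leaves

$$\rho^\star-\rho^{\widehat\pi}\le\frac{6\eta}{2b}+\frac{81\eta}{2b}\le87\kappa C_M+\frac{22B}b .$$

*(ii)* Take states $y,x_1,x_2,w_1,\dots,w_B$. The reward is $0$ on the deterministic corridor $w_1\to\dots\to w_B\to y$, and $1$ at $y,x_1,x_2$. Action $j$ at $y$ leads to $x_j$. Each $x_j$ stays in place, except with probability $1/(4n)$, when it exits to $y$ if $j=\theta$ and to $w_1$ otherwise.

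The optimality equation holds with

$$\rho^\star=1,\qquad h(y)=h(x_\theta)=0,\qquad h(x_{3-\theta})=-B,\qquad h(w_i)=-(B-i+1).$$

So the span is $B$ and $C_M=0$.

With probability at least $1/2$ no exit is sampled, and the data are then the same for both values of $\theta$. For one of these values, with probability at least $1/4$, the output policy gives the wrong action a probability $\alpha\ge1/2$. By the renewal-reward theorem, its loss in gain is

$$\frac{\alpha B}{1+4n+\alpha B}\ge\frac B{12n}.\qquad\square$$
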